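# ON A SHORT CONVERGENCE PROOF FOR A TRUNCATED GAUSS-NEWTON METHOD FOR UNDERDETERMINED NONLINEAR LEAST SQUARES PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the local convergence theorem of Bao, Guu, Wang, Hu and Li for a truncated Gauss-Newton method with parameters $\nu\in[1,2]$ and $\{\theta_k\}$. Suppose that the Jacobian has full row rank at a zero and is Lipschitz continuous nearby, and that $\{\theta_k\}$ is bounded, with $\sup_k\theta_k<1$ if $\nu=1$. Then the method, started near that zero, converges to a zero. The order is at least $\nu$ if $\nu>1$, and the convergence is superlinear if $\nu=1$ and $\theta_k\to0$. The proof consists in observing that the balls centered at the iterates, with radii a suitable multiple of the residual norm, are nested.

*Mathematics Subject Classification.* 65K05, 65H10.

*Key words and phrases.* Underdetermined nonlinear least squares problems, truncated Gauss-Newton method, nested balls, superlinear convergence.

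## 1. Introduction

Let $m\le n$, and let $f:\mathbb R^n\to\mathbb R^m$ be continuously differentiable with Jacobian $f'$. We are concerned with the underdetermined nonlinear least squares problem

$$\min_{x\in\mathbb R^n}\ \tfrac12\|f(x)\|^2 \tag{1.1}$$

in the case when $f$ has a zero. All vector norms are Euclidean, and matrix norms are the induced ones.

The Gauss-Newton (GN) method for (1.1) moves from $x_k$ to $x_k-f'(x_k)^\dagger f(x_k)$, where $\dagger$ stands for the Moore-Penrose inverse; see [3]. When $f'(x_k)$ has full row rank, this step can be computed from an $m\times m$ linear system. Solving that system only approximately leads to the following method, studied by Bao et al. [1, 2].

**Algorithm 1.1**

**Step 0:** Fix $x_0\in\mathbb R^n$, $\nu\in[1,2]$ and numbers $\theta_k\ge0$ $(k\ge0)$. Put $k:=0$.

**Step 1:** Find $s_k\in\mathbb R^m$ for which $r_k:=f'(x_k)f'(x_k)^Ts_k+f(x_k)$ satisfies

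$$\|r_k\|\le\theta_k\|f(x_k)\|^\nu. \tag{1.2}$$

**Step 2:** Put $d_k:=f'(x_k)^Ts_k$ and $x_{k+1}:=x_k+d_k$. Increase $k$ by one and return to Step 1.

We have left out the stopping test $\|f(x_k)\|\le\epsilon$ of [1], which merely cuts the sequence off.

Suppose that $f'$ has full row rank at a zero $x^*$ and is Lipschitz continuous near $x^*$. Suppose also that $\theta:=\sup_k\theta_k$ is finite and, if $\nu=1$, that

$$\theta\le\frac1{16\,(2\|f'(x_0)\|\|f'(x_0)^\dagger\|+4)}. \tag{1.3}$$

Under these assumptions, [1, Theorem 3.3] asserts local convergence to a zero, with order at least $\nu$ if $\nu>1$, and superlinearly if $\nu=1$ and $\theta_k\to0$. Its proof derives an error bound from a Kantorovich-type theorem and uses it to contract the distance to the solution set. It then compares the tails of $\sum d_k$ with their leading terms, separately for $\nu>1$ and $\nu=1$.

The simplest approach that we know of in the literature follows the residual $\|f(x_k)\|$ instead. It appears in Polyak [8], and is presented for exact steps by Polyak and Tremba [9, Sections 3 and 4]. After establishing a recursion for the residual, one bounds sums of step lengths by a convergent series. These sums are used to keep the iterates in the region where the hypotheses hold, to verify the Cauchy property, and to estimate the distance to the limit. Local convergence of the exact method is also treated in [11, 12]. Simonis [10] extends the underdetermined theory to inexact steps with forcing terms bounded away from one, in the manner of Dembo, Eisenstat and Steihaug [5]. (We cite [10, 11] from memory; our comparison of proofs is with [1] and [9].)

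In the present paper, we keep the residual recursion and dispense with the summations. Under the assumptions above, with (1.3) relaxed to $\theta<1$, we show that for a suitable constant $c$ and $x_0$ near $x^*$,

$$\overline{\mathbf B}\big(x_{k+1},c\|f(x_{k+1})\|\big)\subseteq\overline{\mathbf B}\big(x_k,c\|f(x_k)\|\big). \tag{1.4}$$

This inclusion costs one triangle inequality. It confines the iterates, produces their limit, and bounds the error by the residual. Both convergence rates are then read off from a single estimate.

The ingredients have a history. Nested balls, with radii proportional to the Newton step, occur in proofs of Kantorovich's theorem [7]; see [6]. Inclusion (1.4) amounts to $\|d_k\|\le c(\|f(x_k)\|-\|f(x_{k+1})\|)$, an inequality of Caristi's type [4]. Transferring rates from residuals to errors is the device used in [5] for square systems. Our contribution is the combination of these ideas into a shorter proof. In view of [5, 10], we claim no priority for the condition $\theta<1$. No theorem from the works cited is used below.

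Section 2 fixes the notation and a neighborhood of $x^*$. Section 3 proves (1.4) and the convergence theorem.

## 2. Preliminaries and auxiliary results

We write $\mathbf B(x,r)$ and $\overline{\mathbf B}(x,r)$ for the open and closed balls with center $x$ and radius $r$, and we put $S:=\{x\mid f(x)=0\}$. We use the convention $t^0=1$ for all $t\ge0$. A matrix $A$ has full row rank exactly when $AA^T$ is invertible, and then

$$A^\dagger=A^T(AA^T)^{-1}. \tag{2.1}$$

Let $U$ be a ball on which $\|f'(\cdot)\|\le M$ and $f'$ is Lipschitz continuous with modulus $L$. Integrating $f'$ along a segment gives, for all $x,y\in U$,

$$\|f(y)-f(x)\|\le M\|y-x\| \tag{2.2}$$

and

$$\|f(y)-f(x)-f'(x)(y-x)\|\le\frac L2\|y-x\|^2. \tag{2.3}$$

Given $x^*\in\mathbb R^n$ and $\bar r,L>0$, our assumption is the following:

$$\begin{cases}
x^*\in S\text{ and }f'(x^*)\text{ has full row rank;}\\
f'\text{ is Lipschitz continuous on }\mathbf B(x^*,\bar r)\text{ with modulus }L;\\
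\theta:=\sup_k\theta_k<+\infty,\text{ and }\theta<1\text{ if }\nu=1.
\end{cases} \tag{2.4}$$

**Proposition 2.1.** *Assume (2.4). Then there are $M>0$, $q\in(0,1)$ and a ball $U=\mathbf B(x^*,\rho)$ with $0<\rho\le\bar r$ such that, for each $x\in U$, the matrix $f'(x)$ has full row rank and*

$$\|f'(x)\|\le M,\qquad\|f'(x)^\dagger\|\le M,\qquad\theta\|f(x)\|^{\nu-1}+2LM^2\|f(x)\|\le q. \tag{2.5}$$

*Proof.* Near $x^*$, the matrix $f'(x)f'(x)^T$ remains invertible, so by (2.1) the three left-hand sides are continuous there. At $x^*$, the third equals $\theta$ if $\nu=1$ and $0$ otherwise, and hence is less than $1$. Choose $M$, and then $q<1$, so that all three inequalities are strict at $x^*$. They persist on a small ball. □

## 3. Local convergence analysis of Algorithm 1.1

Throughout this section, $M$, $q$ and $U=\mathbf B(x^*,\rho)$ are as in Proposition 2.1. For the iterates of Algorithm 1.1, write

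$$c:=\frac{2M}{1-q},\qquad u_k:=\|f(x_k)\|,\qquad D_k:=\overline{\mathbf B}(x_k,cu_k).$$

The following lemma describes one step of the method.

**Lemma 3.1.** *Assume (2.4), and suppose that $D_k\subseteq U$. Then (1.2) can be satisfied, and each $s_k$ satisfying it gives*

$$u_{k+1}\le\theta_ku_k^\nu+2LM^2u_k^2\le qu_k\qquad\text{and}\qquad D_{k+1}\subseteq D_k. \tag{3.1}$$

*Proof.* Since $x_k\in U$, the matrix $f'(x_k)f'(x_k)^T$ is invertible, so that even $r_k=0$ is attainable. For any admissible $s_k$, we have $d_k=f'(x_k)^\dagger(r_k-f(x_k))$ by (2.1), and $\|r_k\|\le u_k$ by (1.2) and (2.5). Therefore

$$\|d_k\|\le2Mu_k\le cu_k,$$

and so $x_{k+1}\in D_k\subseteq U$. As $f(x_k)+f'(x_k)d_k=r_k$, it follows from (2.3), (1.2) and (2.5) that

$$u_{k+1}\le\|r_k\|+\frac L2\|d_k\|^2\le\theta_ku_k^\nu+2LM^2u_k^2\le qu_k.$$

Finally, every $y\in D_{k+1}$ lies in $D_k$, because

$$\|y-x_k\|\le cu_{k+1}+\|d_k\|\le(cq+2M)u_k=cu_k.\qquad\square$$

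We can now state and prove the main result. A quotient $0/0$, which arises only if the iteration reaches its limit in finitely many steps, is read as $0$.

**Theorem 3.2.** *Assume (2.4). Then there are $\hat r,C>0$ such that, for each $x_0\in\mathbf B(x^*,\hat r)$, Algorithm 1.1 is well defined, and every sequence $\{x_k\}$ that it generates converges to some $\bar x\in S$, with*

$$\|x_{k+1}-\bar x\|\le C\big(\theta_k\|x_k-\bar x\|^\nu+\|x_k-\bar x\|^2\big)\quad\text{for each }k\ge0. \tag{3.2}$$

*In particular, the following assertions hold.*

(i) *If $\nu=1$ and $\theta_k\to0$, the convergence is superlinear:*
$$\lim_{k\to\infty}\frac{\|x_{k+1}-\bar x\|}{\|x_k-\bar x\|}=0.$$

(ii) *If $\nu\in(1,2]$, the order of convergence is at least $\nu$ (thus at least quadratic if $\nu=2$):*
$$\limsup_{k\to\infty}\frac{\|x_{k+1}-\bar x\|}{\|x_k-\bar x\|^\nu}<+\infty.$$

*Proof.* Put $\hat r:=\rho/(1+cM)$ and let $x_0\in\mathbf B(x^*,\hat r)$. By (2.2), we have $\|x_0-x^*\|+cu_0\le(1+cM)\|x_0-x^*\|<\rho$, and so $D_0\subseteq U$. By Lemma 3.1 and induction, the algorithm is well defined, (3.1) holds for all $k$, and

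$$U\supseteq D_0\supseteq D_1\supseteq\cdots.$$

These nonempty compact balls have a common point $\bar x$. Since $\|x_k-\bar x\|\le cu_k$ and $u_k\le q^ku_0\to0$, we get $x_k\to\bar x$ and $f(\bar x)=0$. Then (2.2) gives $u_k\le M\|x_k-\bar x\|$. Using $\bar x\in D_{k+1}$ and (3.1), we obtain

$$\|x_{k+1}-\bar x\|\le cu_{k+1}\le cM^\nu\theta_k\|x_k-\bar x\|^\nu+2cLM^4\|x_k-\bar x\|^2.$$

This is (3.2) with $C:=c\max\{M^\nu,2LM^4\}$. Dividing by $\|x_k-\bar x\|^\nu$ yields (i) and (ii). □

**Remark 3.3.** Condition (1.3) forces $\theta\le1/64$, so Theorem 3.2 contains [1, Theorem 3.3]. (In part (ii) of that theorem, "$\le+\infty$" is printed where "$<+\infty$" is meant.) For $\nu=1$, the condition $\theta<1$ cannot be relaxed to $\theta\le1$: if $\theta_k\equiv1$, then $s_k=0$ is always admissible and the iterates need not move.

**Remark 3.4.** For $\nu=1$, convergence and assertion (i) remain true with $\limsup_k\theta_k<1$ in place of $\theta<1$, provided that the radius may depend on the whole sequence $\{\theta_k\}$. Indeed, choose $N$ with $\sup_{k\ge N}\theta_k<1$, and take $M$, $U$ and $\hat r$ for the sequence $\{\theta_k\}_{k\ge N}$. Whenever $x_k\in U$, we have

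$$\|d_k\|\le M(1+\theta)u_k\le M^2(1+\theta)\|x_k-x^*\|.$$

Hence $\|x_0-x^*\|<\hat r\,(1+M^2(1+\theta))^{-N}$ implies that $x_0,\dots,x_N\in\mathbf B(x^*,\hat r)$, and Theorem 3.2 applies from $x_N$ on.
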